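# The Second-Order Error of the Linear Programming Bound for Random Capacitated Plant Location

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the Capacitated Plant Location Problem on $n$ uniform random points of the unit square, with unit demands and identical facilities. When the capacities are not binding and each facility serves many clients, the ratio of the strong linear programming bound to the optimum is known to tend to $.998107\ldots$. We determine the exponent of this convergence. Let $m$ be the nominal number of clients per open facility, and assume that it lies between a large constant and $n^{1/8}$. We show that the ratio is almost surely *below* its limit, by at least $c(m\log m)^{-2/3}$ and at most $Cm^{-2/3}$. In particular, the known guarantee fails for every large fixed $m$. For binding capacities we obtain the corresponding additive estimate, up to the cost of one facility. The exponent $2/3$ comes from fractional solutions that oscillate at a frequency given by a zero of a Bessel function. (Keywords: plant location; probabilistic analysis; duality gap).

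## 1. Introduction

Algorithms for locating plants rely on lower bounds, and random instances are a standard way to judge how tight these bounds are. We consider the following model. Clients $X_1,\dots,X_n$ are independent and uniform in the unit square. Each has unit demand and is also a possible site for a facility, with fixed cost $f=f(n)>0$ and integer capacity $s=s(n)$. With $c_{ij}=|X_i-X_j|$, the Capacitated Plant Location Problem (CPLP) is

$$Z=\min\ \sum_i\sum_j c_{ij}x_{ij}+f\sum_j y_j$$

(D) $\quad\sum_j x_{ij}=1$ for all $i$

(C) $\quad\sum_i x_{ij}\le sy_j$ for all $j$

(B) $\quad x_{ij}\le y_j$ for all $i,j$

(T) $\quad s\sum_j y_j\ge n$

(N) $\quad 0\le x_{ij}\le1,\ 0\le y_j\le 1$ for all $i,j$

(I) $\quad y_j$ integer for all $j$.

Deleting (C) and (T) gives the Simple Plant Location Problem (SPLP). We use four of the bounds compared by Cornuéjols, Sridharan and Thizy [7], in their notation.

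- $Z^I$ deletes (I). This is the strong linear programming bound.
- $Z_D$ is the Lagrangian dual with respect to (D).
- $Z_C$ is the Lagrangian dual with respect to (C).
- $Z_C^T$ is the same dual with (T) deleted.

By Theorem 1 of [7], $Z^I\le Z_D\le Z_C$ and $Z_C^T\le Z_C\le Z$. That theorem also implies that, in our model, $Z_D$ is obtained by adding $\sum_jy_j\ge\lceil n/s\rceil$ to the linear program for $Z^I$.

Assuming $s/\log n\to\infty$ and $n^{\epsilon-1/2}\le f\le n^{1-\epsilon}$, Theorem 5 of [7] shows that almost surely $Z_C^T/Z\to1$, and that $Z^I/Z$ and $Z_D/Z$ are asymptotically at least $\beta/\alpha=.998107\ldots$. This constant is the limit when the capacities are not binding. It compares a disc with a hexagon: the integer optimum is close to a honeycomb (Papadimitriou [14]), while the linear program can open all sites equally and serve a disc from each (Ahn, Cooper, Cornuéjols and Frieze [1]).

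We ask whether this guarantee survives when the number $m$ of clients per facility is bounded, and how quickly the limit is reached when $m$ grows. For nonbinding capacities and $m_0\le m\le n^{1/8}$, where $m_0$ is a large constant, we prove that almost surely

$$c\,(m\log m)^{-2/3}\ \le\ \beta/\alpha-Z^I/Z\ \le\ C\,m^{-2/3}.$$

Thus the guarantee does not survive, and the exponent $2/3$ cannot be improved.

Here is an informal explanation. A plane wave of a suitable frequency integrates to zero over every disc of a given radius, a fact familiar from the Pompeiu problem (see Zalcman [20]). Adding such a wave to $y$ therefore costs the linear program nothing on a uniform continuum of clients. On a random sample, the waves within $\delta$ of that frequency can be aligned with the fluctuations of the demand. This gains about $\sqrt{\delta/m}$, and restoring feasibility costs about $\delta^2$. The two balance at $\delta=m^{-1/3}$.

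The closest earlier results are the first-order limits of [1] and [7]. Later work on random location problems treats the concentration of the optimum (Rhee and Talagrand [16], Silwal [17]), greedy algorithms (Flaxman, Frieze and Vera [10]) and a nongeometric capacitated model (Piersma [15]). Frieze and Pegden [12] separate the random traveling salesman problem from its linear relaxation. We know of no earlier second-order estimate for the linear programming bound of a random Euclidean location problem.

Section 2 states the results and reduces them to three lemmas. Section 3 constructs the oscillating solution, and Section 4 constructs a dual solution with the same exponent. Section 5 shows that the integer optimum has no correction of this size.

## 2. Probabilistic Results

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A statement holds *almost surely* if its failure probabilities are summable over $n$. We use the inequalities of Bernstein, Hoeffding and McDiarmid in their usual forms [4].

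Let $a=.377196\ldots$ be the mean distance to the center in a regular hexagon of area 1. Let $b=2/(3\sqrt\pi)$ be the same mean for a disc of area 1. The constants of [7] are $\alpha=(a/2)^{2/3}$ and $\beta=(b/2)^{2/3}$. For $\kappa\in\{a,b\}$, define

$$\Phi(\kappa)=\min_{0<t\le s}\ \big(fn/t+\kappa\sqrt{nt}\big).$$

The minimum is attained at $t_\kappa=\min\{s,(2f\sqrt n/\kappa)^{2/3}\}$. We set

$$m=t_b=\min\{s,\ (9\pi nf^2)^{1/3}\},$$

so that $m/2\le t_a\le m$. We call the capacities *nonbinding* if $(9\pi nf^2)^{1/3}\le s$.

**Theorem 1** There is a constant $m_0$ such that, if $m_0\le m\le n^{1/8}$, then almost surely

$$\Phi(b)-C\frac{\sqrt{nm}}{m^{2/3}}\le Z^I\le Z_D\le\Phi(b)-c\frac{\sqrt{nm}}{(m\log m)^{2/3}}+f,\tag{2.1}$$

$$\Phi(a)-C\frac{\log^3m}{m}\sqrt{nm}\le Z_C^T\le Z_C\le Z\le\Phi(a)+C\frac{\log m}{m}\sqrt{nm}+f.\tag{2.2}$$

The term $f$ can be absorbed in the preceding term whenever $f\le\sqrt{n/m}$.

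**Theorem 2** There is a constant $m_0$ such that, if $m_0\le m\le n^{1/8}$ and the capacities are nonbinding, then almost surely

$$\frac\beta\alpha-\frac{C}{m^{2/3}}\le\frac{Z^I}Z\le\frac{Z_D}Z\le\frac\beta\alpha-\frac{c}{(m\log m)^{2/3}}\qquad\text{and}\qquad\frac{Z_C^T}{Z}\ge1-C\frac{\log^3m}{m}.$$

Consider two examples with nonbinding capacities. If $f=n^{\sigma-1/2}$ with $0<\sigma<3/16$, the assumptions of [7] hold and $\beta/\alpha-Z^I/Z=n^{-4\sigma/9+o(1)}$. If $f\sqrt n$ is a large constant, then $\limsup Z_D/Z<\beta/\alpha$ with probability one. It is remarked in [7] that the lower bound on $f$ can be weakened to $f\sqrt n\to\infty$. The second example shows that this condition cannot be dropped.

Both theorems follow from the next three lemmas, which are proved in Sections 3, 4 and 5. In all three, $t_0\le t\le2n^{1/8}$ for a large constant $t_0$.

**Lemma 1** If $t$ is an integer, then almost surely the constraints (D), (B), (N) and (C) with capacity $t$ have

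(a) a solution with $\sum y_j=n/t+1$ and transportation cost at most $\big(b-c(t\log t)^{-2/3}\big)\sqrt{nt}$,

(b) an integral solution with $\sum y_j\le n/t+1$ and transportation cost at most $(a+Ct^{-1}\log t)\sqrt{nt}$.

**Lemma 2** Almost surely, the linear relaxation of the SPLP with fixed cost $bt^{3/2}/(2\sqrt n)$ has value at least $(3b/2-Ct^{-2/3})\sqrt{nt}$.

**Lemma 3** Almost surely, the SPLP with fixed cost $at^{3/2}/(2\sqrt n)$ has value at least $(3a/2-Ct^{-1}\log^3t)\sqrt{nt}$.

*Proof of Theorem 1:* For the upper bounds, apply Lemma 1 with $t=\lceil t_\kappa\rceil\le s$. Rounding $t_\kappa$ up adds at most $C\sqrt{n/m}$ to the cost. The solution in (a) has $\sum y_j\ge\lceil n/s\rceil$, so it bounds $Z_D$.

For the lower bounds, take $t=t_\kappa$ and $f'=\kappa t^{3/2}/(2\sqrt n)$. Then $f'\le f$, with equality unless $t=s$. Hence $v=(f-f')/s$ is nonnegative and

$$\Phi(\kappa)=nv+\tfrac32\kappa\sqrt{nt}.$$

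As in [7], delete (T) and give every constraint (C) the multiplier $v$. The objective becomes $nv$ plus that of the SPLP with fixed cost $f'$. Lemmas 2 and 3 now apply. □

*Proof of Theorem 2:* Here $\Phi(b)=\frac32b\sqrt{nm}$, $\ \Phi(b)/\Phi(a)=\beta/\alpha$ and $f\le\sqrt{n/m}$. Also $m^{-1}\log^3m=o\big((m\log m)^{-2/3}\big)$. The result follows from (2.1) and (2.2) after increasing $m_0$. □

We close this section with some notation. Let $B$ be the disc of area 1 centered at 0, and $R=\pi^{-1/2}=3b/2$ its radius. Let $k(w)=(R-|w|)^+$, so that $\int k=b/2$. Write $\hat g(\xi)=\int g(w)e^{-i\xi\cdot w}dw$. Since $k$ is an integral of indicators of discs,

$$\widehat{1_B}(\xi)=\frac{2J_1(R|\xi|)}{R|\xi|},\qquad\hat k(\xi)=\frac{2\pi}{|\xi|^3}\int_0^{R|\xi|}rJ_1(r)\,dr,\tag{2.3}$$

where $J_1$ is the Bessel function. Let $R\rho$ be the first positive zero of $J_1$. On the circle $|\xi|=\rho$, the first transform in (2.3) vanishes and the second is positive.

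## 3. Primal Solutions

A *packing* is a pair $(x,y)$ satisfying

$$0\le x_{ij}\le y_j,\qquad\sum_jx_{ij}\le1,\qquad\sum_ix_{ij}=ty_j.$$

Its cost is $\sum c_{ij}x_{ij}$, and its *uncovered demand* is $\sum_i(1-\sum_jx_{ij})$. It is *spread* if every $y_j\le2/t$. It is *integral* if it is a 0,1 vector with $x_{jj}=y_j$ for all $j$. The main step toward Lemma 1 concerns a single block of clients.

**Lemma 4** Let $t\ge t_0$ be an integer and $t^5/2\le N\le8t^5$. Place $N$ independent uniform clients in a square $P$ of side $\ell=\sqrt{N/t}$. There are

(a) a spread packing of expected cost at most $\big(b-c(t\log t)^{-2/3}\big)N$,

(b) an integral packing of expected cost at most $(a+Ct^{-1}\log t)N$,

each with uncovered demand at most $Ct\ell$.

*Proof:* We first build solutions for a continuum of clients and then transport them to the sample. Let $T:P\to\{X_1,\dots,X_N\}$ minimize

$$W=\int_P|T(p)-p|^2dp$$

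subject to each cell $P_i=T^{-1}(X_i)$ having area $1/t$. The cells are convex [5, Lemma 6]. The expected squared quadratic Wasserstein distance between the uniform law on the unit square and an $N$-point sample is $O(N^{-1}\log N)$ (Ajtai, Komlós and Tusnády [2]; see also [3]). After scaling,

$$\mathbb EW\le C\ell^2t^{-1}\log t.\tag{3.1}$$

Extend $\zeta(p)=T(p)-p$ periodically, and put $T(p)=p+\zeta(p)$ on the whole plane. Write $e_w=w/|w|$. From $|w'|\le(|w'|^2+|w|^2)/(2|w|)$ we get

$$|T(z+w)-T(z)|\le|w|+e_w\cdot\big(\zeta(z+w)-\zeta(z)\big)+\frac{|\zeta(z+w)|^2+|\zeta(z)|^2}{|w|}.\tag{3.2}$$

The last term integrates to at most $CW$ over $z\in P$, $|w|\le1$. Let $P^\circ$ be the set of points of $P$ at distance at least 1 from its boundary.

We prove (a) in four steps.

*Step 1: the waves.* Put $\varepsilon^2=c_1/\log t$ and $\delta=c_2(\varepsilon^2/t)^{1/3}$, with small constants $c_1,c_2$ chosen below. Let

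$$\Xi=\{\xi\in(2\pi/\ell)\mathbb Z^2:\ \big||\xi|-\rho\big|\le\delta\}.$$

Since $\delta\ell$ is large, $c\delta\ell^2\le|\Xi|\le C\delta\ell^2$. Let $\mu$ give mass $1/t$ to each client, and let $\hat\mu(\xi)=\int e^{-i\xi\cdot p}d\mu(p)$. Define the real periodic function

$$h(z)=\sum_{\xi\in\Xi}h_\xi e^{i\xi\cdot z},\qquad h_\xi=\varepsilon\sqrt{t/\delta}\ \ell^{-2}\hat\mu(\xi).$$

Let $B_\pm$ be the discs of areas $1\pm\delta$ centered at 0. Put

$$\chi=\tfrac12(1_{B_-}+1_{B_+}),\qquad A=\tfrac1{2\delta}1_{B_+\setminus B_-}.$$

Both have integral 1. On $\Xi$ we have $|\hat\chi|\le C\delta$, by (2.3) and $\|\chi-1_B\|_1=\delta$. We also have $1-\hat A^2\ge c$ there, since $\hat A=J_0(R\rho)+O(\delta)$ and $|J_0(R\rho)|<1$. Define

$$\varphi(z)=-\sum_{\xi\in\Xi}\frac{\hat\chi(\xi)}{1-\hat A(\xi)^2}\,h_\xi e^{i\xi\cdot z}.$$

Comparing Fourier coefficients gives

$$\chi*h+\varphi-A*A*\varphi=0.\tag{3.3}$$

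For fixed $z$, each of $h(z)$ and $\varphi(z)/\delta$ is a sum of $N$ independent centered terms. The terms are bounded by $C\varepsilon\sqrt{\delta/t}\le C\varepsilon^2$, and their total variance is at most $C\varepsilon^2$. By Bernstein's inequality, each sum exceeds $1/8$ in modulus with probability at most $2e^{-c/\varepsilon^2}$.

Both functions and their gradients are always bounded by $Ct^5$. Take a union bound over a grid of $Ct^{14}$ points. For small $c_1$, we get with probability at least $1-t^{-10}$ that

$$|h|\le1/2\quad\text{and}\quad|\varphi|\le\delta/4\quad\text{everywhere}.\tag{3.4}$$

If (3.4) fails, replace $h$ and $\varphi$ by 0.

Let $U=k*h$. Before this replacement,

$$\int U\,d\mu=\varepsilon\sqrt{t/\delta}\ \ell^{-2}\sum_{\xi\in\Xi}\hat k(\xi)|\hat\mu(\xi)|^2\le Ct^5\ell^2.$$

On $\Xi$ we have $\hat k\ge c$ and $\mathbb E|\hat\mu|^2=\ell^2/t$. The replacement changes the expectation by at most $Ct^{-5}\ell^2$. Therefore

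$$\mathbb E\int U\,d\mu\ge c\,\varepsilon\sqrt{\delta/t}\ \ell^2.\tag{3.5}$$

*Step 2: a solution for the continuum.* Open facilities with density $1+h(z)$, and let $z$ serve $z+w$ with density

$$K(z,w)=(1+h(z))\chi(w)+A(w)\big(\varphi(z+w)-(A*\varphi)(z)\big).$$

The second term is at most $1/4$ in modulus and is supported where $\chi=1/2$. Together with (3.3) and (3.4), this gives

$$0\le K(z,w)\le1+h(z),\qquad\int K(z,w)\,dw=1+h(z),\qquad\int K(p-w,w)\,dw=1.\tag{3.6}$$

*Step 3: the packing.* Define

$$y_j=\int_{P_j\cap P^\circ}(1+h(z))\,dz,\qquad x_{ij}=t\int_{P_j\cap P^\circ}\int_{P_i}K(z,p-z)\,dp\,dz.$$

The three relations in (3.6) give, in order, $0\le x_{ij}\le y_j$, $\ \sum_ix_{ij}=ty_j$ and $\sum_jx_{ij}\le1$. Also $y_j\le3/(2t)$. Since $\int_Ph=0$, the uncovered demand is $t\int_{P\setminus P^\circ}(1+h)\le Ct\ell$. The cost is at most $t\mathcal J$, where

$$\mathcal J=\int_P\int K(z,w)\,|T(z+w)-T(z)|\,dw\,dz.$$

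*Step 4: the cost.* Write $K=(1+h(z))1_B(w)+K'$. The function $K'(z,\cdot)$ is bounded, is supported on $B_+\setminus B_-$, and has integral 0. We integrate (3.2) against $K$. The first term gives

$$b\ell^2+\iint K'(z,w)(|w|-R)\,dw\,dz\le b\ell^2+C\delta^2\ell^2.$$

In the second term, $K'$ contributes at most $C\delta\int_P|\zeta|\le C(\delta^2\ell^2+W)$. Since $\int_Be_w\,dw=0$ and $\nabla k=-e_w1_B$, the rest of $K$ contributes exactly $-\int_P\zeta\cdot\nabla U$.

The second derivatives of $k$ are finite measures and $|h|\le1/2$, so $|\nabla^2U|\le C$. By Taylor's formula,

$$-\zeta(p)\cdot\nabla U(p)\le U(p)-U(T(p))+C|\zeta(p)|^2.$$

Now $\int_PU=0$ and $\int_PU(T(p))\,dp=\int U\,d\mu$. Collecting terms and using (3.1) and (3.5),

$$\mathbb E\mathcal J/\ell^2\le b-c\,\varepsilon\sqrt{\delta/t}+C\delta^2+Ct^{-1}\log t.$$

The two middle terms equal $-(c\sqrt{c_2}-Cc_2^2)(\varepsilon^2/t)^{2/3}$. Choosing $c_2$ small and then $t_0$ large proves (a).

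Next we prove (b). Let $H$ be a regular hexagon of area 1 centered at 0. Its inradius exceeds $1/2$ and its circumradius is less than 1. Call $z\in P$ *bad* if the cell containing it has diameter greater than $1/2$. Convexity gives

$$\int_{P_i}|\zeta|^2\ge c\,\mathrm{diam}(P_i)^2\,\mathrm{area}(P_i),$$

so the bad points have area at most $CW$. Give weight 2 to bad points and weight 1 to the others. Let $F(z)$ be the weight of $z$ times $\int_H|T(z+w)-T(z)|\,dw$.

By periodicity, the second term of (3.2) integrates to zero over $z\in P$. The extra weight adds at most $CW$, because $|T(z+w)-T(z)|\le2+|\zeta(z+w)|^2+|\zeta(z)|^2$. Hence $\int_PF\le a\ell^2+CW$. By averaging, some translate $\Lambda$ of the lattice of centers of the tiling by $H$ satisfies

$$\sum_{z\in\Lambda\cap P^\circ}F(z)\le a\ell^2+CW.$$

Assign the fraction $t\cdot\mathrm{area}(P_i\cap(z+H))$ of client $i$ to each $z\in\Lambda\cap P^\circ$. Every such $z$ receives exactly $t$, and at most $Ct\ell$ is left unassigned. By integrality of the transportation polytope, this assignment is a convex combination of 0,1 assignments with the same two properties. In one of them, the weighted sum of distances to the points $T(z)$ is at most $t\sum F(z)$.

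If $z$ is not bad, the client $T(z)$ was wholly assigned to $z$, so it still belongs to the group of $z$. Open that client. If $z$ is bad, open the member of its group nearest to $T(z)$. This at most doubles each distance, and the weight pays for it. Now (3.1) gives (b). □

*Proof of Lemma 1:* We first describe a crude way to serve demands $d_i\in[0,1]$ of total $n'$ in a square of side $\sigma$. Order the clients along a Hilbert curve. Cut the demand into consecutive groups of total $t$, except for a smaller last group. The curve is Hölder of exponent $1/2$, so the diameters of the groups sum to at most $C\sigma\sqrt{n'/t+1}$.

A full group with amounts $d_i'$ is served by $y_j=d_j'/t$ and $x_{ij}=d_i'd_j'/t$. If the demands are 0,1, we may instead open one member. Either way, the full groups cost at most

$$C\sigma t\sqrt{n'/t+1}.\tag{3.7}$$

Now cut the unit square into $q^2$ equal blocks, with $q=\lfloor\sqrt{n/t^5}\rfloor$. The mean number $N_0=n/q^2$ of clients per block lies in $[t^5,4t^5]$. In each block whose number $N$ of clients lies in $[N_0/2,2N_0]$, take the cheaper of two packings: the rescaled packing of Lemma 4, and the full groups just described. Leave the other blocks uncovered.

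Let $\kappa'$ be the coefficient of $N$ in the relevant part of Lemma 4. Given the numbers $N$, the block costs are independent. Their expectations sum to at most $\kappa'\sum\sqrt{tN}/q\le\kappa'\sqrt{nt}$. By (3.7), each is at most $C\sqrt{nt}/q^2$. By Hoeffding's inequality, their sum exceeds $(\kappa'+1/t)\sqrt{nt}$ with probability at most $e^{-cn/t^7}$.

A block left uncovered has $N\le2|N-N_0|$. The sum of $|N-N_0|$ over all blocks has mean at most $n/\sqrt{N_0}\le n/t^2$. By McDiarmid's inequality it is almost surely at most $2n/t^2$. So the total uncovered demand is at most $Cn/t^2$.

Serve this demand by the crude method. The full groups cost at most $C\sqrt{nt}/t$. For the last group, open one member in case (b). In case (a), add $1/n$ to every $y_j$ and $d_i'/n$ to every $x_{ij}$. This costs at most $\sqrt2\,t$.

In both cases $\sum y_j\le n/t+1$. In case (a) we have $y_j\le3/t+1/n\le1$, and we raise $y$ until its sum equals $n/t+1$. □

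## 4. A Dual Solution

In this section and the next, we enlarge the unit square to a square $Q$ of side $L=\sqrt{n/t}$. Let $\mu$ give mass $1/t$ to each client, and let $\nu$ be $\mu$ minus Lebesgue measure on $Q$. Multiply the objective by $L/t$. In the SPLPs of Lemmas 2 and 3, a facility then costs $\kappa/2$ and distances are integrated against $\mu$. The factor $\sqrt{nt}$ becomes $L^2$.

*Proof of Lemma 2:* Let $Y$ be the maximum of $t^{-1}\sum u_i$ subject to

$$t^{-1}\sum_i(u_i-|X_i-z|)^+\le b/2\qquad\text{for all }z\in\mathbb R^2.\tag{4.1}$$

By weak duality, $Y$ is a lower bound on the linear relaxation. We have $u_i\le tb/2$, and a client that is moved can be given $u_i=0$. So moving one client changes $Y$ by at most $b/2$. By McDiarmid's inequality, a deviation of $L^2t^{-2/3}$ has probability at most $2e^{-cn/t^{10/3}}$. It therefore suffices to prove

$$\mathbb EY\ge(R-Ct^{-2/3})L^2.\tag{4.2}$$

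The choice $u_i=R$ would be feasible but for the fluctuation $k*\nu$. We cancel this fluctuation at all frequencies where $\widehat{1_B}$ is not too small.

*Step 1: splitting $k$.* Let $\delta=t^{-1/3}$ and $\langle\xi\rangle=1+|\xi|$. Let $\varrho(\xi)$ be the distance from $R|\xi|$ to the nearest positive zero of $J_1$. These zeros are simple, and $\int_0^xrJ_1(r)\,dr=-xJ_0(x)+\int_0^xJ_0$. Hence (2.3) and the standard asymptotics of Bessel functions give

$$|\widehat{1_B}(\xi)|\ge c\langle\xi\rangle^{-3/2}\varrho(\xi),\qquad|\hat k(\xi)|\le C\langle\xi\rangle^{-5/2}.$$

Let $\Omega=\{\xi:\varrho(\xi)\ge\delta\langle\xi\rangle^2\}$. This set lies in a disc of radius $C\delta^{-1/2}$. Define real continuous functions $g$ and $r$ by

$$\hat g=1_\Omega\,\hat k/\widehat{1_B},\qquad\hat r=(1-1_\Omega)\hat k.$$

Then $k=1_B*g+r$.

Consider the ring in which the $j$th zero is the nearest one. There $\langle\xi\rangle$ has order $j$, and $\{\varrho\le x\}$ has area at most $Cjx$. The integrals over this ring thus satisfy

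$$\int|\hat g|^2\le Cj^{-3}/\delta,\qquad\int|\hat r|^2\le C\delta j^{-2}.$$

Only rings with $j\le C\delta^{-1/2}$ matter for $g$. Summing over $j$,

$$\|\langle\xi\rangle^{1/4}\hat g\|_2\le C\delta^{-1/2},\qquad\|\langle\xi\rangle^2\hat g\|_2\le C\delta^{-1},\qquad\|\langle\xi\rangle^{1/4}\hat r\|_2\le C\delta^{1/2}.\tag{4.3}$$

For a function $\psi$, put

$$[\psi]_\sigma=t^{-1/2}\|\langle\xi\rangle^\sigma\hat\psi\|_2+t^{-1}\|\langle\xi\rangle^\sigma\hat\psi\|_1.$$

For $g$, the second term is at most a constant times the first, by the Cauchy–Schwarz inequality on $\Omega$. For $r$ we have $\|\langle\xi\rangle^{1/4}\hat r\|_1\le C$. Hence

$$[g]_{1/4}\le Ct^{-1/3},\qquad[g]_2\le Ct^{-1/6},\qquad[r]_{1/4}\le Ct^{-2/3}.\tag{4.4}$$

*Step 2: local estimates.* For a random variable $V$, write $\|V\|_*=(\mathbb E|V|^{16})^{1/16}$. Bernstein's inequality gives

$$\|(\psi*\nu)(z)\|_*\le C\big(t^{-1/2}\|\psi\|_2+t^{-1}\|\psi\|_\infty\big)\le C[\psi]_0.\tag{4.5}$$

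Applied to a difference of translates, this bounds the increment of $\psi*\nu$ between $z$ and $z'$ by $C|z-z'|^{1/4}[\psi]_{1/4}$. Since $16/4>2$, Kolmogorov's continuity criterion applies. It shows that the supremum of $|\psi*\nu|$ over a square of side 5 has norm at most $C[\psi]_{1/4}$.

In this section we put $\varphi=-g*\nu$. Cover $Q$ by at most $4L^2$ disjoint unit squares. Fix one of them, $q$, and let $q'$ be the concentric square of side 5. With $M=\sup_{q'}|\varphi|$, we have

$$\|M\|_*\le Ct^{-1/3},\qquad\big\|\sup\nolimits_{q'}|r*\nu|\big\|_*\le Ct^{-2/3}.\tag{4.6}$$

Let $D$ be the supremum of $|\nu(E)|$ over all intersections $E$ of a disc with an axis-parallel rectangle in $q'$. These sets form a Vapnik–Chervonenkis class. For such a class, the maximal counting discrepancy of $N$ independent points is $O(\sqrt N)$ in every fixed moment [19, Theorems 2.6.4 and 2.14.1]. The number of clients in $q'$ is binomial with mean at most $25t$. Conditioning on it gives $\|D\|_*\le Ct^{-1/2}$.

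Let $o$ be the lower left corner of $q'$. For $p\in q'$,

$$\varphi(p)=\varphi(o)+\int_{o_1}^{p_1}\partial_1\varphi(x,o_2)\,dx+\int_{o_2}^{p_2}\partial_2\varphi(o_1,x)\,dx+\int_{o_1}^{p_1}\!\!\int_{o_2}^{p_2}\partial_1\partial_2\varphi.$$

Let $V$ be this expression with $\varphi(o)$ and the integrands replaced by their moduli, and with $p$ the upper right corner. By Fubini's theorem, $|\int_E\varphi\,d\nu|\le VD$ for every disc $E\subseteq q'$. Applying (4.5) to the derivatives of $g$ gives $\|V\|_*\le C[g]_2\le Ct^{-1/6}$.

*Step 3: near feasibility.* Put $u(p)=\min\{R+\varphi(p),1\}$ and

$$G(z)=\int\big(u(p)-|p-z|\big)^+d\mu(p).$$

Let $z$ be within distance 1 of $q$. Only points $p\in q'$ contribute to $G(z)$. With $d=|p-z|$, they satisfy

$$(u(p)-d)^+\le(R-d+\varphi(p))\,1_{d\le R}+M\,1_{|d-R|\le M}.$$

The last term has $\mu$-integral at most $CM^2+2MD$ over $q'$.

In the first term, write $\mu$ as Lebesgue measure on $Q$ plus $\nu$. The integrand is at least $-M$, and it is negative only where $R-M\le d\le R$. So extending the Lebesgue integral from $(z+B)\cap Q$ to all of $z+B$ lowers it by at most $CM^2$. Therefore

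$$G(z)\le b/2+(1_B*\varphi)(z)+(k*\nu)(z)+VD+2MD+CM^2.$$

The two convolutions sum to $(r*\nu)(z)$. Let $\eta_q$ be the supremum of $(G(z)-b/2)^+$ over $z$ within distance 1 of $q$. Step 2 and Hölder's inequality give

$$(\mathbb E\eta_q^2)^{1/2}\le Ct^{-2/3}.\tag{4.7}$$

*Step 4: feasibility and value.* For $X_i\in q$, set

$$u_i=\frac{u(X_i)}{1+2\eta_q/b}.$$

Note that $(\theta u-d)^+\le\theta(u-d)^+$ for $0\le\theta\le1$ and $d\ge0$. If $G(z)>b/2$, every client contributing to $G(z)$ has been scaled by a factor of at most $b/(2G(z))$. So (4.1) holds for every $z$.

We also have $u_i\ge R+\varphi(X_i)-C(M^2+\eta_q)$. Since $\mathbb E\mu(q)^2\le2$, the bounds (4.6) and (4.7) yield

$$\mathbb EY\ge RL^2+\mathbb E\int\varphi\,d\mu-CL^2t^{-2/3}.$$

Given $X_i$, the other clients contribute terms of mean zero to $\varphi(X_i)$. Hence $|\mathbb E\int\varphi\,d\mu|\le2L^2\|g\|_\infty/t$. Finally $\|g\|_\infty\le C/\delta$ by (4.3). This proves (4.2). □

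## 5. A Lower Bound on the Integer Optimum

To prove Lemma 3, we show that a set of facilities must be close to a honeycomb or pay for the difference, and that there are too few such sets to exploit the sample.

The first step is a quantitative form of the moment theorem of L. Fejes Tóth [9]. Cutting cells into triangles and applying Euler's formula is a classical method (see Gruber [13], and Chen and Xie [6] for a recent use in location theory). Stability versions are due to G. Fejes Tóth [8] and to Bourne, Peletier and Theil [5]. We need a quadratic version and include its proof. The use of geometric rigidity in Lemma 6 follows Theil [18].

Put $\gamma=3a/2$. Consider a triangle $\Delta$ with apex 0, apex angle $2\theta$ and area $\omega$. Let its two sides at the apex have ratio $e^{2\tau}$.

**Lemma 5** There is an affine function $\lambda$, with $\lambda(0)>0$ and $\lambda(\pi/6)=a/12$, such that every such triangle satisfies

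$$e(\Delta):=\lambda(\theta)-\int_\Delta(\gamma-|p|)\,dp\ \ge\ c\min\{1,\ (\theta-\pi/6)^2+(\omega-1/6)^2+\tau^2\}.$$

*Proof:* Write $\int_\Delta|p|\,dp=\Psi(\theta,\tau)\omega^{3/2}$. Let $e_1,e_2$ be the unit vectors along the two sides. Up to a factor independent of $\tau$, $\Psi$ is the integral over $x,y>0$, $x+y\le1$ of

$$|xe^\tau e_1+ye^{-\tau}e_2|=2\sqrt{xy}\,\Big(\sinh^2\big(\tau+\tfrac12\log\tfrac xy\big)+\cos^2\theta\Big)^{1/2}.$$

This expression has a positive second derivative in $\tau$, and $\Psi$ is even in $\tau$. So $\tau=0$ is the global minimum of $\Psi(\theta,\cdot)$, and it is nondegenerate.

Let $I(\theta)=\int_0^\theta\sec^3$. Then $\Psi(\theta,0)=\frac23I(\theta)\tan^{-3/2}\theta$, and

$$\Gamma(\theta):=\max_{\omega>0}\big(\gamma\omega-\Psi(\theta,0)\omega^{3/2}\big)=\frac{\gamma^3\tan^3\theta}{3I(\theta)^2}.$$

The function maximized has a negative second derivative, and its maximizer $\omega(\theta)$ is smooth. Since $\Psi(\pi/6,0)=a\sqrt6$, we have $\omega(\pi/6)=1/6$ and $\Gamma(\pi/6)=a/12$.

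Put $w=\tan\theta\sec\theta/I(\theta)$. Then

$$\Gamma'=\frac{\gamma^3}{3}(3w^2-2w^3),\qquad\frac2w=1+\frac{\operatorname{arsinh}(\tan\theta)}{\tan\theta\sec\theta}.$$

The second identity shows that $w>1$ and $w'>0$. Hence $\Gamma''=2\gamma^3w(1-w)w'<0$. Let $\lambda$ be the tangent to $\Gamma$ at $\pi/6$. Then $\lambda(0)>\Gamma(0+)=0$, and

$$e(\Delta)=\big[\lambda(\theta)-\Gamma(\theta)\big]+\big[\Gamma(\theta)-\gamma\omega+\Psi(\theta,0)\omega^{3/2}\big]+\big[\Psi(\theta,\tau)-\Psi(\theta,0)\big]\omega^{3/2}.$$

All three terms are nonnegative. The first is at least $c(\theta-\pi/6)^2$. When $\theta$ is near $\pi/6$, the second is at least $c\min\{1,(\omega-\omega(\theta))^2\}$. When $\omega$ is also near $1/6$, the third is at least $c\min\{1,\tau^2\}$. □

Let $S$ be a finite nonempty set in the interior of $Q$, and let $d_S$ denote the distance to $S$. Cut each Voronoi cell of $S$ in $Q$ into triangles, one for each side, with apex at the site. Let $\mathcal E$ be the sum of $e(\Delta)$ over all these triangles.

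In a cell with $j$ sides, the values $\lambda(\theta)$ sum to $a/2+(j-6)\lambda(0)$. By Euler's formula, the cells have at most six sides on average [5, Lemma 9]. Therefore

$$\frac a2|S|+\int_Qd_S\ \ge\ \gamma L^2+\mathcal E.\tag{5.1}$$

Fix a tiling of the plane by regular hexagons of area 1, with set of centers $\Lambda_0$.

**Lemma 6** Assume $d_S\le10$ on $Q$. Let $q\subseteq Q$ be an open square of side $r\ge1$. Let $e(q)$ be the sum of $e(\Delta)$ over the triangles of all cells meeting $q$. Then some congruent copy $\Lambda$ of $\Lambda_0$ satisfies

$$\int_q(d_S-d_\Lambda)^2\le Cr^2e(q).$$

*Proof:* Both distances are bounded, so we may assume that $e(q)$ is below a small constant. By Lemma 5, each triangle involved is then within $C\sqrt{e(\Delta)}$ of an equilateral triangle of area $1/6$. Thus each cell meeting $q$ has six sides, and its angles are close to $2\pi/3$. It follows that exactly three cells meet at each vertex in $q$.

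Every point of $q$ therefore has a neighborhood meeting one cell, two cells along a common side, or three cells around a vertex. Map these cells onto hexagons of the fixed tiling by a continuous, orientation-preserving map that is affine on each triangle and sends sites to centers. Near a common point, two such maps differ by a symmetry of the tiling. As $q$ is simply connected, they can be continued to a single piecewise affine map $\Theta:q\to\mathbb R^2$.

On a triangle $\Delta$, both $\mathrm{dist}(\nabla\Theta,SO(2))$ and $|d_S-d_{\Lambda_0}\circ\Theta|$ are at most $C\sqrt{e(\Delta)}$. The theorem of Friesecke, James and Müller [11, Theorem 3.1] states that every $\Theta\in H^1(q;\mathbb R^2)$ admits a rotation $O$ with

$$\int_q|\nabla\Theta-O|^2\le C\int_q\mathrm{dist}^2(\nabla\Theta,SO(2)).$$

By scaling, $C$ does not depend on $r$. Poincaré's inequality then gives a rigid motion $\Theta_0$ with $\int_q|\Theta-\Theta_0|^2\le Cr^2e(q)$. Since $d_{\Lambda_0}$ is 1-Lipschitz, we can take $\Lambda=\Theta_0^{-1}(\Lambda_0)$. □

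*Proof of Lemma 3:* We must show that almost surely, for all $S$,

$$\frac a2|S|+\int d_S\,d\mu\ \ge\ \gamma L^2-CL^2t^{-1}\log^3t.\tag{5.2}$$

Partition $Q$ into equal squares with side in $[\sqrt t,2\sqrt t]$. Halve the sides repeatedly until they reach a value $r_0\in[1,2)$. This gives partitions of levels $j=0,\dots,J$, with sides $2^jr_0$ and $J\le C\log t$.

First we reduce to the case $d_S\le10$. Call a square $q$ of level 0 *light* if $\mu(q)<1/2$. By the inequalities of Chebyshev and McDiarmid, there are almost surely at most $CL^2/t$ light squares.

As long as some interior point of $Q$ has $d_S>10$, add it to $S$. This lowers $d_S$ by at least 4 throughout its square of level 0, so the left side of (5.2) decreases unless that square is light. Each square receives at most one new point, so the total increase is at most $CL^2/t$. We may thus assume $d_S\le10$. We may also assume $|S|\le3L^2$, since otherwise (5.2) is immediate.

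Next we approximate $d_S$ at every level.

- Let $\psi_{-1}$ be the distance to the set obtained by rounding $S$ to a grid of mesh $1/t$.
- For $0\le j\le J$, let $\psi_j$ equal the function $d_\Lambda$ of Lemma 6 on each square of level $j$. Here we round the angle of $\Lambda$, and its offset from the center of the square, to multiples of $t^{-2}$. This changes $d_\Lambda$ by at most $C/t$ and leaves at most $t^C$ choices per square.
- Let $\psi_{J+1}=0$.

Put $N_j=4^{-j}L^2\log t$. For $0\le j\le J+1$, the difference $\psi_{j-1}-\psi_j$ belongs to a family of at most $e^{CN_j}$ functions bounded by $C$. This family depends neither on $S$ nor on the clients. For $j=0$, the count uses the fact that at most $3L^2$ points are chosen among $CL^2t^2$ grid points.

Each Voronoi cell meets a bounded number of squares of each level. So Lemma 6 gives

$$\|\psi_{j-1}-\psi_j\|_2^2\le C4^j(\mathcal E+L^2/t).$$

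For $j=J+1$ this holds simply because $4^J\ge ct$.

By Bernstein's inequality and a union bound, every $\psi$ in the $j$th family satisfies

$$\Big|\int\psi\,d\nu\Big|\le C\Big(\|\psi\|_2\sqrt{N_j/t}+N_j/t\Big),$$

except with probability $e^{-N_j}\le e^{-cn/t^2}$. Sum these bounds over $j$, and use $|d_S-\psi_{-1}|\le1/t$. Almost surely, for all $S$ under consideration,

$$\Big|\int d_S\,d\nu\Big|\le C\sqrt{(\mathcal E+L^2/t)\,L^2t^{-1}\log^3t}+CL^2t^{-1}\log t\le\mathcal E+CL^2t^{-1}\log^3t.$$

Together with (5.1), this proves (5.2). □

## 6. Conclusion

For nonbinding capacities and $m_0\le m\le n^{1/8}$, the relative gaps of $Z^I$ and $Z_D$ exceed the disc-to-hexagon value $1-\beta/\alpha$ by $m^{-2/3}$, up to a logarithmic factor. The guarantee of [7] therefore cannot be extended to a bounded number of clients per facility. In the same range, the relative gaps of $Z_C^T$ and $Z_C$ are $O(m^{-1}\log^3m)$.

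A factor $(\log m)^{2/3}$ separates the two sides of (2.1), and we have not determined the correct power of the logarithm. It enters through (3.4), which keeps the oscillating solution feasible. We have not tried to optimize the exponent $1/8$. The constants are not explicit, so the results make no numerical prediction for small instances.
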